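\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{On polynomial smoothing in monolithic multigrid for implicit
Runge--Kutta time stepping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monolithic multigrid methods solve for all stages of an implicit Runge--Kutta
step at once, and their smoothers are often accelerated by Chebyshev or GMRES
iteration. For a single stage, a polynomial of degree $\nu$ improves the
two-grid convergence factor from order $\nu^{-1}$ to order $\nu^{-2}$. We
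determine how much of this gain survives for $s$-stage Gauss--Legendre and
RadauIIA methods with additive Schwarz smoothing, for symmetric parabolic
problems with full elliptic regularity on quasi-uniform meshes. In the worst
case over the time step, the best fixed polynomial gives a spectral radius of
order $\nu^{-(2-2\theta/\pi)}$, where $\theta$ is the largest argument of an
eigenvalue of the Butcher matrix. Tuning the polynomial to the time step
restores $\nu^{-2}$ for the spectral radius, but the best $L^2$ norm is of order
$\min\{1/\nu,s/\nu^2\}$. The lower bounds are proved for the one-dimensional
heat equation on sufficiently fine meshes. Replacing the scalar Chebyshev
weights by explicit $s\times s$ matrices gives $\nu^{-2}$ in norm, uniformly in
the mesh, the time step and the number of stages. The same rate holds for the
V-cycle, in an energy norm, once $\nu$ exceeds a fixed threshold.
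\end{abstract}

\section{Introduction}
Fully implicit Runge--Kutta methods, such as the Gauss--Legendre and RadauIIA
families, combine high order with unconditional stability~\cite{HW}. This makes
them natural partners for finite element discretizations of parabolic equations.
Their cost lies in an algebraic system that couples all $s$ stages.

\emph{Monolithic} multigrid methods treat this system directly, with a smoother
that updates all stage values at a point or on a patch together. They go back to
Van Lent and Vandewalle~\cite{VV} and were developed for finite elements
in~\cite{AMF,BVV,FKM}. Kirby~\cite{Kirby} showed that diagonalizing the Butcher
matrix splits such an iteration into \emph{characteristic stages}. Each of these
is a single-stage iteration with a complex time step, and together they
determine the spectral radius. He also observed that the eigenvector matrix is
exponentially ill-conditioned, so that the decomposition says little about
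norms, but he saw no ill effect in computations.

Those computations do not use the smoother as a stationary iteration. It is
wrapped in Chebyshev iteration in~\cite{Kirby}, and in GMRES or hand-tuned
Chebyshev iteration in~\cite{AMF}. For symmetric positive definite problems, the
benefit is well understood~\cite{ABHT,Hackbusch,Lottes}. While $\nu$ stationary
steps give a convergence factor of order $\nu^{-1}$, a polynomial of degree
$\nu$ gives $\nu^{-2}$, and Lottes~\cite{Lottes} proves this for the V-cycle with
Chebyshev polynomials of the fourth kind. How much of this gain is left when the
stages are coupled? We know of no earlier work on this question.

Here, we answer it up to constant factors, for Gauss--Legendre and RadauIIA
methods and additive Schwarz smoothers. Let $\theta$ be the largest argument of
an eigenvalue of the Butcher matrix. In the worst case over the time step, the
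best two-grid factors of degree $\nu$ are as follows.
\begin{center}
\begin{tabular}{llll}
coefficients of the polynomial & measure & order & Theorems\\ \hline
scalar, the same for all $\Delta t$ & spectral radius
 & $\nu^{-(2-2\theta/\pi)}$ & \ref{thm:fixed}\\
scalar, tuned to $\Delta t$ and the mesh & $L^2$ norm
 & $\min\{1/\nu,\ s/\nu^2\}$ & \ref{thm:tunedup}, \ref{thm:tunedlow}\\
$s\times s$ matrices & $L^2$ norm & $\nu^{-2}$ & \ref{thm:matrix}
\end{tabular}
\end{center}
The upper bounds hold under assumptions that are standard for symmetric problems
with full elliptic regularity on quasi-uniform meshes. The lower bounds hold for
the heat equation on an interval, with linear elements and $h\le1/(20\nu)$. No
constant depends on $s$.

The second line shows an effect that the characteristic stages cannot see. A
tuned polynomial can make all of them contract like $\nu^{-2}$, uniformly in
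$s$. In norm, however, no scalar polynomial improves on the order $\nu^{-1}$
until its degree exceeds the number of stages. The third line is attained by a
simple monolithic smoother in which the Chebyshev weights multiply the time
step. For this smoother we also prove a V-cycle bound of order $\nu^{-2}$ in an
energy norm, for all $\nu$ above a threshold that is independent of $s$,
$\Delta t$ and the number of levels.

The closest earlier results concern waveform relaxation, where multigrid was
analyzed through complex shifts by Lubich and Ostermann~\cite{LO}. For iterations
without a coarse grid, Nevanlinna~\cite{Nev90} found that scalar combinations of
iterates give only modest acceleration, and Lubich~\cite{Lubich} recovered
Chebyshev acceleration by combining iterates in the Laplace domain. Our matrix
weights are a stage-coupled form of Lubich's idea. The exponent $2-2\theta/\pi$
is the one in Szeg\H{o}'s Markov inequality at a corner~\cite{Szego}. What we
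add is the sharp dependence of multigrid convergence on $\nu$, $\theta$ and $s$,
with consistent mass matrices and overlapping patches.

In Section~\ref{sec:setting}, we describe the stage-coupled system and collect
facts about the Butcher matrix. Section~\ref{sec:2grid} treats two-grid methods
with each of the three kinds of smoother, and Section~\ref{sec:mg} treats the
V-cycle. We specialize to the heat equation in Section~\ref{sec:apps} and
conclude in Section~\ref{sec:conc}.

\section{Problem setting}\label{sec:setting}
We consider the evolution equation $(u_t,v)+a(u,v)=(f,v)$, where $a$ is symmetric
and coercive, on a conforming finite element space $V_h$. With mass and stiffness
matrices $M$ and $K$, each Runge--Kutta step requires solving a system with the
matrix
\[
 \mathrm B=I\otimes M+\Delta t\,A\otimes K .
\]
For the analysis we use an $L^2$-orthonormal basis of $V_h$, so that $M=I$.

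Throughout, $A$ is the Butcher matrix of the $s$-stage Gauss--Legendre or
RadauIIA method. Its eigenvalues are $\lambda_i$, and
$\theta=\max_i|\arg\lambda_i|$. We give $\mathbb C^s$ the norm
$\|y\|^2=\sum_ib_i|y_i|^2$, where $b_i$ are the quadrature weights, and
$\mathbb C^s\otimes V_h$ the tensor product norm. We identify $y\in\mathbb C^s$
with the polynomial of degree less than $s$ that interpolates it at the nodes.
The quadrature is exact in degree $2s-2$, so $\|y\|$ is the $L^2(0,1)$ norm. By
collocation,
\begin{equation}\label{eq:deriv}
 A^{-1}y=y'\qquad\text{if } y(0)=0 .
\end{equation}

We fix $\Lambda\ge\|K\|$ and put
\[
 L=K/\Lambda,\qquad \epsilon=\frac1{\Lambda\Delta t},\qquad Z=\epsilon A^{-1},
 \qquad \sigma_i=\epsilon/\lambda_i,\qquad B_\sigma=\sigma+L .
\]
If the matrix $F_\sigma$ depends analytically on $\sigma$ near the $\sigma_i$, we
define
\[
 F(Z)=\frac1{2\pi i}\oint(\sigma-Z)^{-1}\otimes F_\sigma\,d\sigma .
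\]
This map respects sums, products and inverses. In the language of~\cite{Kirby},
$F(Z)$ is monolithic with characteristic stages $F_{\sigma_i}$, and its spectral
radius is $\max_i\rho(F_{\sigma_i})$. We have
$\mathrm B=(Z^{-1}\otimes I)B(Z)$, and the first factor cancels from all of our
iteration matrices.

\begin{lemma}\label{lem:A}
We have $\|A\|\le1$, $\Re\lambda_i>0$ and $s/4\le|1/\lambda_i|\le4s$. Moreover,
with an absolute constant $C_1\ge1$,
\begin{align}
 \|F(Z)\|&\le\sup_{\Re\sigma>0}\|F_\sigma\|,\label{eq:vN}\\
 \|F(Z)\|&\le C_1^s\max_{|\sigma|\le8s\epsilon}\|F_\sigma\|,\label{eq:disk}
\end{align}
whenever $F$ is analytic on the set in question.
\end{lemma}
\begin{proof}
In the basis of normalized Legendre polynomials, $A$ is a skew-symmetric
tridiagonal matrix with subdiagonal entries $1/(2\sqrt{4j^2-1})$, plus
$\frac12e_1e_1^T$, plus $e_se_s^T/(4s-2)$ in the RadauIIA
case~\cite[Section~IV.5]{HW}. The absolute values in row or column $j$ sum to at
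most $1/j$, so $\|A\|\le1$. The Hermitian part of $A$ is positive semidefinite,
and hence so is that of $Z$. Thus \eqref{eq:vN} is the matrix-valued von Neumann
inequality for the half-plane~\cite{Nev85}.

The numbers $1/\lambda_i$ are the poles of the A-stable Pad\'e approximant to
$e^\zeta$ of type $(k,s)$, with $k=s$ or $k=s-1$, so they have positive real part.
Saff and Varga~\cite{SV} proved that the poles of the approximant of type $(k,s)$
satisfy $0.278(k+s)<|\zeta|<k+s+4/3$. This gives the bounds on $|1/\lambda_i|$.

For $|\zeta|=8s$ it follows that
$|\det(I-\zeta A)|=\prod_i|1-\zeta\lambda_i|\ge1$. By Hadamard's inequality, each
cofactor of $I-\zeta A$ is at most
$\prod_{j=1}^s(1+8s/j)=\binom{9s}{s}\le2^{9s}$ in modulus. Hence
$(\zeta-A^{-1})^{-1}=-A(I-\zeta A)^{-1}$ has norm at most $s2^{9s}$, and
integration over this circle gives \eqref{eq:disk}.
\end{proof}

We shall often write a complex number as $x=\sin^2\phi$ and use the convex
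function
\begin{equation}\label{eq:psi}
 \psi(x)=\tfrac12\left(|x|+|1-x|-1\right)=\sinh^2(\Im\phi),\qquad
 (\Im\phi)^2\le\psi(x)\le\dist(x,[0,1]).
\end{equation}
We also use the theorem of Crouzeix and Palencia~\cite{CP}: for a matrix $U$ and
a polynomial $q$, the norm $\|q(U)\|$ is at most $1+\sqrt2$ times the maximum of
$|q|$ on the numerical range of $U$.

\section{Monolithic two-grid methods}\label{sec:2grid}
\subsection{Method formulation}
Let $V_h=\sum_iV_i$ be a decomposition into patch spaces, and let $V_H\subset V_h$
be a coarse space. In orthonormal bases, let $P_i$ and $P$ be the inclusions of
these spaces into $V_h$, and put $L_i=P_i^TLP_i$ and $L_H=P^TLP$. We make the
following standing assumptions, which are verified in Section~\ref{sec:apps}.
\begin{itemize}
\item[(H1)] If $v=\sum_iP_iv_i$, then $\|v\|^2\le N_0\sum_i\|v_i\|^2$ and
 $v^*Lv\le N_0\sum_iv_i^*L_iv_i$.
\item[(H2)] For some $c_0>0$, we have $\sum_iP_iP_i^T\ge c_0I$ and $L_i\ge c_0I$
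 for all $i$.
\item[(H3)] $\|L^{-1}-PL_H^{-1}P^T\|\le C_0$.
\end{itemize}
The letters $C$ and $c$ denote positive constants that depend only on $N_0$, $c_0$
and $C_0$. The scaled additive Schwarz preconditioner, the preconditioned operator
and the coarse grid projection are
\[
 W_\sigma^{-1}=\frac1{N_0}\sum_iP_i(\sigma+L_i)^{-1}P_i^T,\qquad
 G_\sigma=W_\sigma^{-1}B_\sigma,\qquad
 \Pi_\sigma=P(\sigma+L_H)^{-1}P^TB_\sigma .
\]
Then $\mathrm G=G(Z)$ is $\mathrm B$ preconditioned by stage-coupled patch solves.
A smoothing matrix $\mathrm S$ gives the two-grid iteration matrix
\[
 \mathrm T=(\mathrm I-\Pi(Z))\,\mathrm S .
\]
When $\mathrm S=S(Z)$, we write $T_\sigma=(I-\Pi_\sigma)S_\sigma$. For $\nu\ge1$,
let $\mathcal P_\nu$ be the set of complex polynomials of degree at most $\nu$ with
$p(0)=1$. A \emph{polynomial smoother} is $\mathrm S=p(\mathrm G)$ with
$p\in\mathcal P_\nu$.

\begin{lemma}\label{lem:approx}
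For $\Re\sigma\ge0$, we have $\|W_\sigma\|\le C(1+|\sigma|)$, $\|G_\sigma\|\le C$
and
\begin{equation}\label{eq:approx}
 \|(I-\Pi_\sigma)v\|\le\frac{C\|B_\sigma v\|}{1+|\sigma|}\le C\|G_\sigma v\| .
\end{equation}
Consequently $\|T_\sigma\|\le C\|G_\sigma S_\sigma\|$ and
$\|\mathrm T\|\le C\|\mathrm G\mathrm S\|$.
\end{lemma}
\begin{proof}
For $0<l\le1$ we have $\Re\frac{1+\sigma}{l+\sigma}\ge1$ and
$|l+\sigma|\ge l(1+|\sigma|)/\sqrt2$. By the first inequality and (H2), the
Hermitian part of $(1+\sigma)W_\sigma^{-1}$ is at least $c_0/N_0$, which bounds
$W_\sigma$. By the second, (H1) and (H2), we get
$\|W_\sigma^{-1}\|\le C/(1+|\sigma|)$, which bounds $G_\sigma$.

Let $w=(I-\Pi_0)v$. Since $P^TLw=0$,
\[
 (I-\Pi_\sigma)v=(I-\Pi_\sigma)w=w-P\sigma(\sigma+L_H)^{-1}P^Tw .
\]
The norm of this is at most
$2\|w\|\le2C_0\|Lv\|\le C\|B_\sigma v\|/(1+|\sigma|)$. For the last claim, apply
\eqref{eq:vN} to $(I-\Pi_\sigma)G_\sigma^{-1}$.
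\end{proof}

Our lower bounds concern the following \emph{model problem}. We take the heat
equation on $(0,1)$ with Dirichlet conditions and linear elements on a uniform
mesh, with $h=1/N$, $N$ even, and $H=2h$. Each $V_i$ is spanned by one nodal basis
function, $N_0=2$ and $\Lambda=12/h^2$. For $0<j<N$, let $\chi_j$ interpolate
$\sin(j\pi x)$, and put $t_j=\sin^2(j\pi h/2)$. The nodal mass and stiffness
matrices have eigenvalues $h(1-2t_j/3)$ and $4t_j/h$, so
\begin{equation}\label{eq:mu}
 G_\sigma\chi_j=\mu(t_j,\sigma)\chi_j,\qquad
 \mu(t,\sigma)=\frac{t+(3-2t)\sigma}{1+4\sigma}.
\end{equation}
If $h\le1/(20\nu)$, then $t_1\le1/(128\nu^2)$. Since $t_{j+1}\le4t_j$, every
interval $[\tau/4,\tau]$ with $1/(128\nu^2)\le\tau\le1/4$ then contains some $t_j$.

\subsection{Smoothing with a fixed polynomial}
We begin with polynomials that do not depend on the time step. For
$1\le\alpha\le2$, we define real polynomials $p_{n,\alpha}\in\mathcal P_n$ by the
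power series
\begin{equation}\label{eq:gen}
 \sum_{n\ge0}m_np_{n,\alpha}(\mu)z^n=\frac{\omega^5}{1-\mu+\omega^\alpha\mu},
 \qquad \omega=\frac{1+z}{1-z},\qquad \sum_{n\ge0}m_nz^n=\omega^5 .
\end{equation}
The degree is at most $n$ because $\omega^\alpha-1=O(z)$. Also
$m_n\ge\binom{n+4}{4}$.

\begin{proposition}\label{prop:lens}
If $|\arg\sigma|\le\pi(1-\alpha/2)$ and $n\ge1$, then
$\|G_\sigma p_{n,\alpha}(G_\sigma)\|\le Cn^{-\alpha}$.
\end{proposition}
\begin{proof}
Let $v$ be a unit vector and $v_i=N_0^{-1}(\sigma+L_i)^{-1}P_i^TW_\sigma v$. Then
$v=\sum_iP_iv_i$ and
\begin{equation}\label{eq:Wrange}
 v^*W_\sigma v=N_0\sum_iv_i^*(\sigma+L_i)v_i=\sigma d_0+d_1 ,
\end{equation}
where $d_0\ge1$ and $d_1\ge\max\{v^*Lv,c_0\}$ by (H1) and (H2). Hence the numbers
$\xi_1=v^*(W_\sigma-B_\sigma)v$ and $\xi_2=v^*B_\sigma v$ are both nonnegative
combinations of $1$ and $\sigma$, and $|\xi_1|+|\xi_2|\ge c(1+|\sigma|)$.

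For $|z|<1$, write $|\arg\omega|=\pi/2-\delta$ with $\delta>0$. The angle between
$\xi_1$ and $\omega^\alpha\xi_2$ is at most
$\pi(1-\alpha/2)+\alpha(\pi/2-\delta)\le\pi-\delta$. Therefore
\[
 |\xi_1+\omega^\alpha\xi_2|\ge c\,\delta\min\{1,|\omega|^\alpha\}(1+|\sigma|).
\]
It follows that
\[
 R=(I-G_\sigma+\omega^\alpha G_\sigma)^{-1}
  =(W_\sigma-B_\sigma+\omega^\alpha B_\sigma)^{-1}W_\sigma
\]
is analytic for $|z|<1$, with $\|R\|\le C\delta^{-1}\max\{1,|\omega|^{-\alpha}\}$.
This gives $\|G_\sigma R\|\le C\delta^{-1}|\omega|^{-\alpha}$, directly if
$|\omega|\le1$, and through $\omega^\alpha G_\sigma R=I-(I-G_\sigma)R$ otherwise.

On the circle $|z|=n/(n+1)$ we have $\sin\delta=(1-|z|^2)/|1-z^2|$, so that
$\delta^{-1}\le Cn|1-z|$. Since $|\omega|\le2/|1-z|$, Cauchy's formula for the
coefficients in \eqref{eq:gen} yields
\[
 \|G_\sigma p_{n,\alpha}(G_\sigma)\|\le\frac{Cn}{m_n}\oint|1-z|^{\alpha-4}\,|dz|
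 \le Cn^{-3}n^{3-\alpha}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $\alpha=2-2\theta/\pi$. Under (H1)--(H3), the smoother
$p_{\nu,\alpha}(\mathrm G)$ gives $\rho(\mathrm T)\le C\nu^{-\alpha}$ for all
$\Delta t>0$. For the model problem with $h\le1/(20\nu)$, every
$p\in\mathcal P_\nu$ gives
\[
 \sup_{\Delta t>0}\rho(\mathrm T)\ge c\,\nu^{-\alpha}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:approx} and
Proposition~\ref{prop:lens} at the points $\sigma_i$.

In the model problem, let $t=t_j<1/2$ and $\mu=\mu(t,\sigma)$. The span of $\chi_j$
and $\chi_{N-j}$ is invariant under $T_\sigma$. On it, $G_\sigma$ has eigenvalues
$\mu$ and $1-\mu$, and the coarse space is spanned by $(1-t)\chi_j-t\chi_{N-j}$. The
restriction of $T_\sigma$ has rank at most one, so its trace
\begin{equation}\label{eq:trace}
 \varrho(\sigma)=\frac{t^2(1-\mu)\,p(\mu)+(1-t)^2\mu\,p(1-\mu)}
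 {t^2(1-\mu)+(1-t)^2\mu}
\end{equation}
is an eigenvalue. This rational function is finite at infinity. It has a pole of
order at most $\nu$ at $-1/4$, at most a simple pole at $\sigma''$, and no others,
and it equals $1$ at the zero $\sigma'$ of $\mu$. Here
\[
 \sigma'=-\frac t{3-2t},\qquad \sigma''=-\frac{t(1-t)}{3-8t(1-t)},\qquad
 \frac{\sigma''}{\sigma'}=1+\frac{3t(1-2t)}{3-8t(1-t)} .
\]

Let $\eta=\sup_{\Delta t}\rho(\mathrm T)$. As $\Delta t$ varies, the $\sigma_i$
sweep out both rays $\arg\sigma=\pm\theta$, so $|\varrho|\le\eta$ there. The map
$w=(-4\sigma)^{1/\alpha}$ takes the complement of the sector
$|\arg\sigma|\le\theta$ onto the right half-plane. It sends $-1/4$ to $1$, and
$\sigma'$, $\sigma''$ to positive numbers $w'$, $w''$. The function
\[
 \varrho\,\left(\frac{1-w}{1+w}\right)^{\nu}\frac{w''-w}{w''+w}
\]
is bounded and analytic in the half-plane, so the maximum principle at $w'$ gives
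\[
 \eta\ge\left(\frac{1-w'}{1+w'}\right)^\nu\frac{w''-w'}{w''+w'} .
\]
We choose $t=t_j\in[\tau/4,\tau]$ with $\tau=\frac12(2\nu)^{-\alpha}$. Then
$w'\le1/(2\nu)$, so the first factor is at least $1/3$. Also
$w''/w'\ge(1+t/2)^{1/2}$, so the second is at least $ct\ge c\nu^{-\alpha}$.
\end{proof}

The polynomial that gives $\nu^{-2}$ for a single stage is
\begin{equation}\label{eq:Phi}
 \Phi(x)=\frac{\sin^2n\phi}{n^2\sin^2\phi}=\prod_{j=1}^{\nu}
 \Bigl(1-\frac x{\tau_j}\Bigr),\qquad x=\sin^2\phi,\quad n=\nu+1,\quad
 \tau_j=\sin^2\frac{j\pi}n .
\end{equation}
For even $\nu$, it is the square of the fourth-kind Chebyshev polynomial
of~\cite{Lottes}, and so accounts for both pre- and post-smoothing.

\begin{remark}
If $\theta>0$, then $\Phi(\mathrm G)$ makes the two-grid method diverge for large
$\nu$, in the model problem with any fixed $\Delta t$ and $N\ge4$. Indeed, take a
nonreal $\sigma=\sigma_i$ and $t=t_1$. Then $\mu=\sin^2\phi$ is not real, and both
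terms in the numerator of \eqref{eq:trace} grow like $n^{-2}e^{2n|\Im\phi|}$. They
do not cancel, since the ratio of their moduli tends to
\[
 \left|\frac{1+\sigma(1+2t)/(1-t)}{1+\sigma(3-2t)/t}\right|^2<1 .
\]
\end{remark}

\subsection{A closer look at tuned polynomials}
Now we let the polynomial depend on the time step and the mesh. For the upper
bound, we lower the degree of $p_{n,1}$ by truncating Chebyshev expansions of
monomials, a device taken from~\cite{NR,SaVi}.

\begin{lemma}\label{lem:trunc}
There is a constant $c_1>0$ with the following property. If $\sqrt{12n}\le k\le n$,
there is a real polynomial $Q$ of degree at most $k$, with $Q(0)=0$ and
$Q'(0)\ge1/2$, such that $G_\sigma$ is analytic and
\[
 \|G_\sigma p_{n,1}(G_\sigma)-Q(G_\sigma)\|\le\frac Cn\,e^{-k^2/(8n)}
 \qquad\text{for }|\sigma|\le c_1(k/n)^2 .
\]
\end{lemma}
\begin{proof}
Put $\mu=\sin^2\phi$ and $x=1-2\mu=\cos2\phi$. For $\alpha=1$, the series
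\eqref{eq:gen} is $(1-z)\omega^5/(1-xz)$. The Taylor coefficients $a_j$ of
$(1-z)\omega^5$ increase with $j$, and $a_n\le Cn^3$. Summation by parts, with
$a_{-1}=0$, gives
\[
 \mu p_{n,1}(\mu)=\sum_{j=1}^{n+1}\beta_j(1-x^j),\qquad
 \beta_j=\frac{a_{n+1-j}-a_{n-j}}{2m_n}\ge0 .
\]
Here $\sum_j\beta_j\le C/n$, and differentiation at $\mu=0$ shows that
$\sum_j2j\beta_j=1$.

Let $X_j$ be a sum of $j$ independent uniform random signs, so that
$x^j=\mathbb E\cos(2\phi X_j)$. We define
\[
 Q(\mu)=\sum_j\beta_j\,\mathbb E\bigl[1-\cos(2\phi X_j);\ |X_j|\le k\bigr].
\]
Since $j\le2n$, we have $\mathbb E[X_j^2;|X_j|>k]\le3j^2/k^2\le j/2$. Hence
$Q'(0)=\sum_j2\beta_j\mathbb E[X_j^2;|X_j|\le k]\ge1/2$.

Let $\lambda=k/(2n)$ and $|\Im\phi|\le\lambda/8$. From
$\mathbb Ee^{\lambda|X_j|}\le2e^{\lambda^2n}$ we get
\[
 \mathbb E\bigl[|1-\cos(2\phi X_j)|;\ |X_j|>k\bigr]
 \le2e^{-3\lambda k/4}\,\mathbb Ee^{\lambda|X_j|}\le4e^{-k^2/(8n)} .
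\]
By \eqref{eq:psi}, it follows that $|\mu p_{n,1}-Q|\le(C/n)e^{-k^2/(8n)}$ within
distance $k^2/(16n)^2$ of $[0,1]$.

We have $cI\le W_0\le CI$, and $L\le W_0$ by \eqref{eq:Wrange}. So $G_0$ is
self-adjoint in the $W_0$ inner product, with spectrum in $[0,1]$. By (H2),
$G_\sigma$ is analytic and $\|G_\sigma-G_0\|\le C|\sigma|$ for $|\sigma|\le c_0/2$.
For small $c_1$, the numerical range of $G_\sigma$ in this inner product is
therefore within the required distance of $[0,1]$. The Crouzeix--Palencia theorem
completes the proof.
\end{proof}

\begin{theorem}\label{thm:tunedup}
Assume (H1)--(H3). For each $\Delta t$ and $\nu$, there is a real
$p\in\mathcal P_\nu$ for which
\[
 \rho(\mathrm T)\le\max_i\|T_{\sigma_i}\|\le C\nu^{-2},
\]
and there is a real $p\in\mathcal P_\nu$ for which
$\|\mathrm T\|\le C\min\{1/\nu,s/\nu^2\}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lens} and \eqref{eq:vN}, the polynomial $p_{\nu,1}$ gives
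$\|\mathrm T\|\le C/\nu$. We prove the other two bounds together. For the first,
put $\gamma=1$ and $\|F\|_*=\max_i\|F_{\sigma_i}\|$. For the second, put $\gamma=s$
and $\|F\|_*=\|F(Z)\|$. Both seminorms are submultiplicative and are bounded by the
supremum over the right half-plane. By Lemma~\ref{lem:approx}, it suffices to find
$p$ with $\|Gp(G)\|_*\le C\gamma/\nu^2$.

Let $\delta=s\epsilon/\gamma$. The function
$\frac{\sigma}{1+\sigma}G_\sigma^{-1}=\sigma B_\sigma^{-1}W_\sigma/(1+\sigma)$ is
bounded on the right half-plane, so Lemma~\ref{lem:A} gives in both cases
\begin{equation}\label{eq:Ginv}
 \|G^{-1}\|_*\le C(1+1/\delta).
\end{equation}

We claim that there is $C_2$ such that, for every $C_3$, some $C_4$ has the
following property. For each integer $1\le n\le C_3(1+1/\delta)$, there is a real
polynomial $q_n$ with
\begin{equation}\label{eq:claim}
 q_n(0)=1,\qquad \deg q_n\le k=C_4\sqrt{\gamma n},\qquad \|Gq_n(G)\|_*\le C_2/n .
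\end{equation}
If $k\ge n$, we take $q_n=p_{n,1}$. Otherwise $n>C_4^2$, and for
$C_4^2\ge\max\{12,2C_3\}$ this forces $\delta\le2C_3/n$. Then
\[
 8s\epsilon=8\gamma\delta\le16C_3C_4^{-2}(k/n)^2\le c_1(k/n)^2
\]
if $C_4$ is large. So Lemma~\ref{lem:trunc} applies on the disk
$|\sigma|\le8s\epsilon$, which contains the $\sigma_i$. Using \eqref{eq:disk} in the
second case, we obtain
\[
 \|Gp_{n,1}(G)-Q(G)\|_*\le\frac Cn\,C_1^\gamma e^{-C_4^2\gamma/8}\le\frac Cn
\]
once $C_4^2\ge8\log C_1$. Thus $q_n=Q(\mu)/(Q'(0)\mu)$ satisfies \eqref{eq:claim}.

By \eqref{eq:Ginv}, we can fix $C_3$ so that $n_0=\lfloor C_3(1+1/\delta)\rfloor$
has $\|q_{n_0}(G)\|_*\le1/2$. Put $\nu_1=C_4\sqrt{\gamma n_0}$. If $\nu\le\nu_1$, we
take $p=q_n$ with $n=\lfloor\nu^2/(C_4^2\gamma)\rfloor$, or $p=1$ if this is zero.
If $\nu>\nu_1$, we take $p=q_{n_0}^{\,j}$ with $j=\lfloor\nu/\nu_1\rfloor$, and then
\[
 \|Gp(G)\|_*\le C2^{-j}/n_0\le C\gamma\nu_1^{-2}2^{-j}\le C\gamma/\nu^2 .\qedhere
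\]
\end{proof}

The factor $s$ between the two bounds cannot be removed. To show this, we first
read off information about the smoother from the norm of $\mathrm T$.

\begin{lemma}\label{lem:low}
Consider the model problem with $h\le1/(20\nu)$. Suppose that $\|y\|=1$ and
$\mathrm S(y\otimes\chi_j)=g(t_j)\otimes\chi_j$ for all $j$, where $g$ is a
$\mathbb C^s$-valued polynomial of degree at most $\nu$. Then
\begin{align}
 \|\mathrm T(y\otimes\chi_j)\|&\ge c\,t_j\|g(t_j)\|\,\|\chi_j\|,\label{eq:low1}\\
 t\,\|g(t)\|&\le C\|\mathrm T\|&&\text{for }0\le t\le1,\label{eq:low2}\\
 \|g(x)\|&\le C\nu^2\|\mathrm T\|\,e^{2\nu\sqrt{|x|}}&&\text{for }x\in\mathbb C.
 \label{eq:low3}
\end{align}
\end{lemma}
\begin{proof}
Subtracting the coarse nodal interpolant is a uniformly bounded map on $V_h$ that
vanishes on $V_H$. It multiplies the values of $\chi_j$ at odd nodes by $2t_j$, and
the squares of those values sum to at least $N/4$. So
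$\dist(\chi_j,V_H)\ge ct_j\|\chi_j\|$. Since the coarse grid correction lies in
$\mathbb C^s\otimes V_H$, this gives \eqref{eq:low1}.

With $t=\sin^2(\xi/2)$, the function $tg(t)$ is a trigonometric polynomial of degree
at most $\nu+1$ in $\xi$. By Bernstein's inequality, it changes by at most
$(\nu+1)\pi h<1/2$ times its maximum over a distance $\pi h$. Its maximum is
therefore at most twice that over the $t_j$, which gives \eqref{eq:low2}.

Markov's inequality for $tg(t)$ now gives $\|g\|\le C\nu^2\|\mathrm T\|$ on $[0,1]$.
A polynomial of degree $\nu$ bounded by $1$ on $[0,1]$ is bounded by
$e^{2\nu|\Im\phi|}$ at $x=\sin^2\phi$, so \eqref{eq:psi} gives \eqref{eq:low3}.
\end{proof}

\begin{theorem}\label{thm:tunedlow}
For the model problem with $h\le1/(20\nu)$, there is a time step for which every
$p\in\mathcal P_\nu$ gives
\[
 \|\mathrm T\|\ge c\min\{1/\nu,\ s/\nu^2\}.
\]
If $4\nu<s$, there is a single error vector $\mathrm e\ne0$ with
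$\|\mathrm T\mathrm e\|\ge c\|\mathrm e\|/\nu$ for all $p\in\mathcal P_\nu$. In that
case the bound also applies to $\nu$ steps of GMRES smoothing.
\end{theorem}
\begin{proof}
We use errors that vanish to high order at both ends of the time interval, on
which $A^{-1}$ acts as an exact derivative. For an integer $k\ge0$ with $4k<s$, let
\[
 u_k(x)=\sum_{j=k}^{3k}\binom{4k}jx^j(1-x)^{4k-j},\qquad
 \mathcal L(y)=\int_0^1e^xy(x)\,dx .
\]
Then $0\le u_k\le1$ on $[0,1]$, $\mathcal L(u_k)\ge\frac{2k+1}{4k+1}\ge\frac12$ and
$|\mathcal L(y)|\le e\|y\|$. Since $u_k$ has $k$-fold zeros at $0$ and $1$,
equation \eqref{eq:deriv} and integration by parts give
\begin{equation}\label{eq:moment}
 \mathcal L\bigl(q(A^{-1})u_k\bigr)=q(-1)\,\mathcal L(u_k)
 \qquad\text{if }\deg q\le k .
\end{equation}
We tie the frequency $t$ to the time step by $\epsilon=t/(3-2t)$ and put
$f(\zeta)=p(\mu(t,\epsilon\zeta))$. By \eqref{eq:mu}, $f(-1)=p(0)=1$.

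\emph{Case 1: $4\nu<s$.} Choose $t=t_j$ between $1/(512\nu)$ and $1/(128\nu)$, so
that $4\epsilon\nu\le1/64$. Let $u=u_\nu$ and $v=(I+4\epsilon A^{-1})^\nu u$, which
does not depend on $p$. The function $q(\zeta)=(1+4\epsilon\zeta)^\nu f(\zeta)$ is a
polynomial of degree at most $\nu$, so \eqref{eq:moment} gives
\[
 \mathcal L(f(A^{-1})v)=(1-4\epsilon)^\nu\mathcal L(u)\ge\tfrac14 .
\]
By \eqref{eq:low1}, the vector $\mathrm e=v\otimes\chi_j$ has the required property
provided that $\|v\|\le C$.

To bound $v$, we use \eqref{eq:deriv} and Taylor's formula to write
\[
 v(x)=\frac{\nu!}{2\pi i}\oint_{|z|=\nu}e^zz^{-\nu-1}u(x+4\epsilon z)\,dz,
 \qquad0\le x\le1 .
\]
Let $z=\nu e^{i\varphi}$ with $|\varphi|\le\pi$, and $\xi=x+4\epsilon z$. If $|\xi|$
or $|1-\xi|$ is at most $1/32$, then
$|u(\xi)|\le16^\nu32^{-\nu}(33/32)^{3\nu}\le1$. Otherwise $0<\Re\xi<1$ and
\[
 |\xi|+|1-\xi|\le1+64(\Im\xi)^2\le1+\varphi^2/64 .
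\]
So $|u(\xi)|\le e^{\nu\varphi^2/16}$ in either case. Since
$\cos\varphi\le1-\varphi^2/5$, Stirling's formula gives
\[
 |v(x)|\le\frac{\nu!\,e^\nu}{2\pi\nu^\nu}\int_{-\pi}^{\pi}
 e^{-\nu\varphi^2/8}\,d\varphi\le C .
\]

\emph{Case 2: $s\le4\nu$.} Let $R=8(2eC_1)^4$ and $\epsilon=\delta s/\nu^2$, where
$\delta$ is a small absolute constant. In particular we require
$Rs\epsilon\le16R\delta\le1/8$, so that $f$ is analytic for $|\zeta|\le Rs$. Since
$|\sigma_1|\le4s\epsilon$, for each such $\zeta$ the equation
$\mu(x,\sigma_1)=\mu(t,\epsilon\zeta)$ has a solution with $|x|\le CRs\epsilon$. For
small $\delta$, this implies $2\nu\sqrt{|x|}\le s$. We apply \eqref{eq:low3} with $y$
an eigenvector of $Z$ for $\sigma_1$, so that $g(x)=p(\mu(x,\sigma_1))y$, and find
\[
 |f(\zeta)|\le C\nu^2\|\mathrm T\|\,e^s\qquad\text{for }|\zeta|\le Rs .
\]
Hence the Taylor coefficients of $f$ satisfy
$|f_j|\le C\nu^2\|\mathrm T\|e^s(Rs)^{-j}$, while $\|A^{-j}\|\le C_1^s(8s)^j$ by
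\eqref{eq:disk}.

Take $k=\lfloor(s-1)/4\rfloor$, so that $k+1\ge s/4$, and $u=u_k$. By
\eqref{eq:moment}, the terms of degree at most $k$ cancel in the following
difference:
\[
 \bigl|\mathcal L(f(A^{-1})u)-f(-1)\mathcal L(u)\bigr|
 \le C\nu^2\|\mathrm T\|(eC_1)^s\sum_{j>k}(8/R)^j\le C\nu^2\|\mathrm T\|\,2^{-s}.
\]
On the other hand, \eqref{eq:low2} gives
$\|f(A^{-1})\|\le C\|\mathrm T\|/t\le C\nu^2\|\mathrm T\|/s$. Therefore
$\frac12\le\mathcal L(u)\le C\nu^2\|\mathrm T\|/s$.
\end{proof}

\subsection{Smoothing with matrix weights}
A smoother remains monolithic if its weights are functions of $A$. Let
$D^{-1}=N_0^{-1}\sum_iP_iP_i^T$ be the additive Schwarz preconditioner for the mass
matrix. By (H1) and (H2), $I\le D\le\kappa I$ with $\kappa=N_0/c_0$. With $n$,
$\tau_j$ and $\Phi$ as in \eqref{eq:Phi}, we define
\begin{equation}\label{eq:smoother}
 \mathrm S=\prod_{j=1}^\nu\left(\mathrm I-\mathrm W_j^{-1}\mathrm B\right),\qquad
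 \mathrm W_j=(I+\tau_j\Lambda\Delta t\,A)\otimes D .
\end{equation}
Ordinary Chebyshev iteration would multiply the whole preconditioner by $\tau_j$,
whereas here $\tau_j$ multiplies only the time step. We have $\mathrm S=S(Z)$ with
\[
 S_\sigma=\frac{\Phi(U_\sigma)}{\Phi(-\sigma)},\qquad
 U_\sigma=D^{-1}B_\sigma-\sigma=D^{-1}L-\sigma(I-D^{-1}).
\]

\begin{proposition}\label{prop:S}
If $\Re\sigma\ge0$ or $|\sigma|\le n^{-2}$, then $\|S_\sigma\|\le C$ and
$\|B_\sigma S_\sigma\|\le C(1+|\sigma|)n^{-2}$.
\end{proposition}
\begin{proof}
In the $D$ inner product, each point of the numerical range of $U_\sigma$ has the
form $x=l-g\sigma$ with $0\le l\le1$ and $0\le g\le1-1/\kappa$. By the
Crouzeix--Palencia theorem, it suffices to bound $\Phi(x)/\Phi(-\sigma)$ and
$(\sigma+x)\Phi(x)/\Phi(-\sigma)$ at such points.

The identity $\sin n\phi/\sin\phi=\sum_{j=0}^{n-1}e^{i(n-1-2j)\phi}$ gives
$|\Phi(x)|\le\Phi(-\psi(x))$. From $|\sin n\phi|^2\le1+\sinh^2(n\Im\phi)$ we get
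$|x\Phi(x)|\le n^{-2}+\psi(x)\Phi(-\psi(x))$. Since $\psi(x)\le|\sigma|$,
\begin{equation}\label{eq:xPhi}
 |(\sigma+x)\Phi(x)|\le n^{-2}+2|\sigma|\,\Phi(-\psi(x)).
\end{equation}
If $|\sigma|\le n^{-2}$, then $\sum_j1/\tau_j=(n^2-1)/3$ shows that
$\Phi(-\psi(x))\le e^{1/3}$ and $|\Phi(-\sigma)|\ge2/3$, and both bounds follow.

Now let $\Re\sigma\ge0$ and $\sigma\ne0$. Write $\psi_0=\psi(-\sigma)=\sinh^2a$ with
$a>0$, and note that $\psi_0\ge|\sigma|/2$. Then $|\Phi(-\sigma)|\ge1$, and also
\[
 |\Phi(-\sigma)|\ge\frac{\sinh^2na}{n^2|\sigma|}\ge\tfrac12\Phi(-\psi_0).
\]
Because $\psi(1-\sigma)\le\psi_0$, convexity gives first $\psi(l-\sigma)\le\psi_0$
and then $\psi(x)\le g\psi_0$. Logarithmic differentiation of
$\psi_0\Phi(-\psi_0)=n^{-2}\sinh^2na$ gives
\[
 1+\sum_j\frac{\psi_0}{\tau_j+\psi_0}=n\coth(na)\tanh a\ge\frac\vartheta2,
 \qquad\text{where}\quad\vartheta=n\sqrt{\frac{|\sigma|}{1+|\sigma|}} .
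\]
Therefore
\[
 \frac{\Phi(-\psi(x))}{|\Phi(-\sigma)|}
 \le2\prod_j\Bigl(1-\frac{(1-g)\psi_0}{\tau_j+\psi_0}\Bigr)
 \le2e^{1-\vartheta/(2\kappa)} .
\]
This proves the first bound. The second follows from \eqref{eq:xPhi}, since
$|\sigma|=(1+|\sigma|)\vartheta^2/n^2$ and $\vartheta^2e^{-\vartheta/(2\kappa)}\le C$.
\end{proof}

\begin{theorem}\label{thm:matrix}
Under (H1)--(H3), the smoother \eqref{eq:smoother} gives
$\|\mathrm T\|\le C\nu^{-2}$ for all $s$, $\Delta t$ and $\nu$. For the model problem
with $h\le1/(20\nu)$ and all sufficiently large $\Delta t$, every smoother
$\mathrm I+\sum_{j=1}^\nu(Y_j\otimes I)\mathrm G^j$ with $s\times s$ matrices $Y_j$
gives $\|\mathrm T\|\ge c\nu^{-2}$.
\end{theorem}
\begin{proof}
For the upper bound, combine Proposition~\ref{prop:S}, \eqref{eq:approx} and
\eqref{eq:vN}. For the lower bound, let $y$ be a unit eigenvector of $Z$ for
$\sigma_1$. Lemma~\ref{lem:low} applies with $g(t)=y+\sum_j\mu(t,\sigma_1)^jY_jy$. We
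have $g(x)=y$ at $x=-3\sigma_1/(1-2\sigma_1)$, and $|x|\le\nu^{-2}$ for large
$\Delta t$. Now use \eqref{eq:low3}.
\end{proof}

In the model problem $D^{-1}B_\sigma=(\sigma+\frac14)G_\sigma$, so
\eqref{eq:smoother} belongs to the class in the lower bound and is optimal in it up
to a constant.

\section{Monolithic multigrid}\label{sec:mg}
We take nested spaces $V^0\subset\dots\subset V^\ell$, with stiffness matrices $K_j$
and scaling constants $\Lambda_j\ge\|K_j\|$. We assume that (H1)--(H3) hold with the
same constants on each level $j\ge1$, with coarse space $V^{j-1}$, and that
$\Lambda_{j+1}\ge2\Lambda_j$. The V-cycle solves exactly on $V^0$. On every other
level, it applies \eqref{eq:smoother} before and after the coarse grid correction.

The classical V-cycle theory~\cite{Hackbusch,Lottes} sums the decrease in energy over
the levels. For complex shifts, neither the smoother nor the coarse grid projection
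need decrease the energy, but we show that their total amplification is bounded. We
begin on a single level, with $\Re\sigma>0$, and put
\[
 \en{w}^2=|\sigma|\,\|w\|^2+w^*Lw,\qquad
 r(w)^2=\frac{\|B_\sigma w\|^2}{1+|\sigma|},\qquad
 \vartheta=n\sqrt{\frac{|\sigma|}{1+|\sigma|}} .
\]
Then $\en w^2\le\sqrt2\,|w^*B_\sigma w|$ and $r(w)\le\en w$.

\begin{proposition}\label{prop:level}
We have $\en{(I-\Pi_\sigma)w}\le Cr(w)$. Moreover, with $c_2=1/(10\kappa)$ and some
constant $C_5$,
\begin{equation}\label{eq:level}
 \en{\Pi_\sigma S_\sigma u}^2+c_2n^2r(S_\sigma u)^2
 \le\min\{1+C_5\vartheta,\ C_5/\vartheta\}^2\,\en u^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $d=(I-\Pi_\sigma)w$. Galerkin orthogonality, the normality of $B_\sigma$ and
\eqref{eq:approx} give
\[
 \en d^2\le\sqrt2\,|w^*B_\sigma d|\le\sqrt2\,\|B_\sigma w\|\,\|d\|\le Cr(w)^2 .
\]
Galerkin orthogonality also gives
\[
 \en w^2=\en{\Pi_\sigma w}^2+\en d^2
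 +2\Re\bigl[(|\sigma|-\sigma)(\Pi_\sigma w)^*d\bigr].
\]
By \eqref{eq:approx}, the last term is at most
$C(\vartheta/n)\en w\,\en{\Pi_\sigma w}$ in modulus. Hence
$\en{\Pi_\sigma w}\le(1+C\vartheta/n)\en w$. Since $\vartheta\le n$, it suffices to
prove \eqref{eq:level} with $\Pi_\sigma$ omitted.

By Proposition~\ref{prop:S}, both $n^2r(S_\sigma u)^2$ and
$\en{S_\sigma u}^2\le\sqrt2\,\|B_\sigma S_\sigma u\|\,\|S_\sigma u\|$ are at most
\[
 C(1+|\sigma|)n^{-2}\|u\|^2=C\vartheta^{-2}|\sigma|\,\|u\|^2 .
\]
This gives the factor $C_5/\vartheta$. It also gives $1+C_5\vartheta$ when
$\vartheta\ge1/2$.

Let $\vartheta<1/2$, so that $n^2|\sigma|\le2\vartheta^2\le1$. We compare $S_\sigma$
with $S_0=\Phi(D^{-1}L)$. On $[0,1]$,
\[
 \Phi(x)^2(1+n^2x/10)\le1,\qquad 0\le1-\Phi(x)\le n\sqrt x .
\]
For $n^2x\ge2$, these follow from $0\le\Phi\le1/(n^2x)$. For $n^2x\le2$, they follow
from $1-n^2x/3\le\Phi\le1-x/\tau_1$, as $4/n^2\le\tau_1\le10/n^2$. Expanding $u$ in
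eigenvectors of $D^{-1}L$, we obtain
\[
 \|L^{1/2}S_0u\|^2+c_2n^2\|LS_0u\|^2\le\|L^{1/2}u\|^2,\qquad
 \|S_0u-u\|\le Cn\|L^{1/2}u\| .
\]
Put $\Delta=S_\sigma-S_0$. Proposition~\ref{prop:S} and the Schwarz lemma on the disk
$|\sigma|\le n^{-2}$ give $\|\Delta\|\le Cn^2|\sigma|$ and $\|L\Delta\|\le C|\sigma|$,
and so $\|L^{1/2}\Delta\|\le Cn|\sigma|$. The two triples
\[
 \bigl(|\sigma|^{1/2}S_\sigma u,\ L^{1/2}S_\sigma u,\ \sqrt{c_2}\,nB_\sigma S_\sigma u\bigr),
 \qquad
 \bigl(|\sigma|^{1/2}u,\ L^{1/2}S_0u,\ \sqrt{c_2}\,nLS_0u\bigr)
\]
therefore differ by at most $C\vartheta\en u$ in norm. The second has norm at most
$\en u$. The squared norm of the first is at least
$\en{S_\sigma u}^2+c_2n^2r(S_\sigma u)^2$, which completes the proof.
\end{proof}

We measure the error in the norm $\|\mathrm B^{1/2}\mathrm e\|$, where
$\mathrm B^{1/2}$ is the principal square root. For a single stage this is the usual
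energy norm.

\begin{theorem}\label{thm:V}
Under the assumptions of this section, there are $\nu_0$ and $C$, depending only on
$N_0$, $c_0$ and $C_0$, such that the V-cycle iteration matrix $\mathrm E$ satisfies
\[
 \|\mathrm B^{1/2}\,\mathrm E\,\mathrm B^{-1/2}\|\le C\nu^{-2}
\]
for all $\nu\ge\nu_0$ and all $s$, $\Delta t$ and $\ell$.
\end{theorem}
\begin{proof}
Fix $\beta$ with $\Re\beta>0$, and consider the V-cycle for $\beta+K_\ell$. Level $j$
has the shift $\sigma=\beta/\Lambda_j$. We write $S_j$, $\Pi_j$, $r_j$ and
$\vartheta_j$ for the corresponding quantities, and we multiply $\en\cdot^2$ and
$r_j^2$ by $\Lambda_j$. Proposition~\ref{prop:level} is unchanged, and now
$\en w^2=|\beta|\,\|w\|^2+a(w,\bar w)$ on every level.

The iteration matrices satisfy $E_0=0$ and $E_j=S_j(I-\Pi_j+E_{j-1}\Pi_j)S_j$. Both
$S_j$ and $\Pi_j$ are symmetric for the complex bilinear form
$\mathcal B(u,v)=\beta(u,v)+a(u,v)$. Put $u_\ell=u$ and $u_{j-1}=\Pi_jS_ju_j$, and
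define $v_j$ from $v$ in the same way. Induction gives
\begin{equation}\label{eq:sum}
 \mathcal B(E_\ell u,v)=\sum_{j=1}^\ell
 \mathcal B\bigl((I-\Pi_j)S_ju_j,\ (I-\Pi_j)S_jv_j\bigr).
\end{equation}
Applying \eqref{eq:level} on each level in turn gives
\[
 c_2n^2\sum_jr_j(S_ju_j)^2\le\en u^2\prod_{j:\ \vartheta_j\le C_5}(1+C_5\vartheta_j)^2 .
\]
Suppose that $n\ge2C_5$. Then $\vartheta_j\le C_5$ implies $|\beta|\le\Lambda_j/3$, and
hence $\vartheta_{j+1}^2\le\frac47\vartheta_j^2$. So the product is bounded by a
constant.

By \eqref{eq:sum}, the first part of Proposition~\ref{prop:level} and the
Cauchy--Schwarz inequality, we get
$|\mathcal B(E_\ell u,v)|\le Cn^{-2}\en u\,\en v$. Taking $v=\overline{E_\ell u}$ gives
$\en{E_\ell u}\le Cn^{-2}\en u$. The quantity $\|(\beta+K_\ell)^{1/2}u\|^2$ lies
between $2^{-1/2}\en u^2$ and $\en u^2$. Therefore
\[
 \|(I+K_\ell/\beta)^{1/2}E_\ell(I+K_\ell/\beta)^{-1/2}\|\le Cn^{-2} .
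\]
This matrix is analytic in $\sigma=\beta/\Lambda_\ell$ on the right half-plane, and
its value at $Z$ is $\mathrm B^{1/2}\mathrm E\mathrm B^{-1/2}$. The result follows
from \eqref{eq:vN}.
\end{proof}

\section{Application to the heat equation}\label{sec:apps}
Consider the heat equation with Dirichlet conditions on a convex polygon or
polyhedron in $\mathbb R^d$. We use Lagrange elements of a fixed degree on
quasi-uniform simplicial meshes obtained by uniform refinement, with a patch space
for every vertex. By the inverse inequality, we can take $\Lambda_j$ to be a fixed
multiple of $4^j$, which is comparable to $h_j^{-2}$.

Each cell lies in $d+1$ patches, so (H1) holds with $N_0=d+1$. The bound
$L_i\ge c_0I$ is Friedrichs' inequality on a patch. Assigning each nodal basis
function to one patch that contains its support gives a splitting $v=\sum_iP_iv_i$
with $\sum_i\|v_i\|^2\le C\|v\|^2$. Then
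\[
 \|v\|^2=\sum_iv_i^*P_i^Tv\le C\|v\|\Bigl(\sum_i\|P_i^Tv\|^2\Bigr)^{1/2},
\]
which is the rest of (H2). Assumption (H3) is the usual approximation property,
which follows from $H^2$ regularity~\cite{Hackbusch}. All of our upper bounds
therefore apply. Table~\ref{tab} lists the exponents in Theorem~\ref{thm:fixed}.

\begin{table}[ht]
\centering
\begin{tabular}{ll|ccccc}
 & & $s=1$ & $s=2$ & $s=3$ & $s=4$ & $s=5$\\ \hline
Gauss--Legendre & $\theta$ & $0$ & $30.0^\circ$ & $43.7^\circ$ & $51.6^\circ$ & $56.9^\circ$\\
 & $\alpha$ & 2 & 1.67 & 1.51 & 1.43 & 1.37\\ \hline
RadauIIA & $\theta$ & $0$ & $35.3^\circ$ & $48.7^\circ$ & $56.1^\circ$ & $60.8^\circ$\\
 & $\alpha$ & 2 & 1.61 & 1.46 & 1.38 & 1.32
\end{tabular}
\caption{The angle $\theta$, from the Pad\'e denominators, and the best exponent
$\alpha=2-2\theta/\pi$ for a fixed polynomial smoother.}
\label{tab}
\end{table}

In a nodal basis, $D^{-1}=N_0^{-1}\sum_iP_i(P_i^TMP_i)^{-1}P_i^T$. The smoother
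\eqref{eq:smoother} thus needs only real arithmetic, patch mass matrices and
$s\times s$ matrices shared by the whole level. It needs no stage-coupled patch
factorization and no eigenvectors of $A$.

For even $\nu$, the recurrence for $\sin((2j+1)\phi)/\sin\phi$ shows that it consists
of two sweeps of the following iteration for $\mathrm B\mathrm x=\mathrm f$. Starting
from $R_{-1}=-I$ and $\mathrm d_{-1}=0$, for $0\le j<\nu/2$ we put
\begin{align*}
 R_j&=(2I+4Z-R_{j-1})^{-1},\\
 \mathrm d_j&=(R_jR_{j-1}\otimes I)\,\mathrm d_{j-1}
  +4(R_jZ\otimes D^{-1})(\mathrm f-\mathrm B\mathrm x_j),\\
 \mathrm x_{j+1}&=\mathrm x_j+\mathrm d_j .
\end{align*}
This is the iteration of~\cite{Lottes} with its scalar coefficients replaced by
small matrices.

\section{Conclusions}\label{sec:conc}
Under the usual assumptions for symmetric parabolic problems, we have found the best
order in the degree that polynomial smoothing can give for monolithic two-grid
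methods. For a fixed polynomial, it is set by the arguments of the Butcher
eigenvalues. For a tuned polynomial, the characteristic stages suggest that nothing
is lost, but the worst-case norm is larger by a factor of order $\min\{s,\nu\}$. With
weights that are functions of the Butcher matrix, the single-stage order is recovered
uniformly in $s$, and with enough smoothing this extends to the V-cycle.

Several questions remain. First, we have neither optimized the constants nor carried
out numerical experiments, so our results do not decide which smoother is faster at
the very low degrees often used in practice. Second, (H2) excludes strongly graded
meshes, and the eddy current and Stokes problems of~\cite{Kirby} lie outside our
assumptions. Finally, we do not know whether the V-cycle with matrix weights
converges for every $\nu\ge1$.

\begin{thebibliography}{99}
\bibitem{AMF} R.~Abu-Labdeh, S.~MacLachlan, and P.~E. Farrell, \emph{Monolithic
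multigrid for implicit Runge--Kutta discretizations of incompressible fluid flow},
J. Comput. Phys., 478 (2023), 111961.

\bibitem{ABHT} M.~Adams, M.~Brezina, J.~Hu, and R.~Tuminaro, \emph{Parallel multigrid
smoothing: polynomial versus Gauss--Seidel}, J. Comput. Phys., 188 (2003),
pp.~593--610.

\bibitem{BVV} T.~Boonen, J.~Van Lent, and S.~Vandewalle, \emph{An algebraic multigrid
method for high order time-discretizations of the div-grad and the curl-curl
equations}, Appl. Numer. Math., 59 (2009), pp.~507--521.

\bibitem{CP} M.~Crouzeix and C.~Palencia, \emph{The numerical range is a
$(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.

\bibitem{FKM} P.~E. Farrell, R.~C. Kirby, and J.~Marchena-Men\'endez, \emph{Irksome:
Automating Runge--Kutta time-stepping for finite element methods}, ACM Trans. Math.
Software, 47 (2021), pp.~1--26.

\bibitem{Hackbusch} W.~Hackbusch, \emph{Multi-Grid Methods and Applications},
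Springer, 1985.

\bibitem{HW} E.~Hairer and G.~Wanner, \emph{Solving Ordinary Differential Equations
II}, 2nd ed., Springer, 1996.

\bibitem{Kirby} R.~C. Kirby, \emph{On the convergence of monolithic multigrid for
implicit Runge--Kutta time stepping of finite element problems}, SIAM J. Sci. Comput.,
46 (2024); arXiv:2304.14879.

\bibitem{Lottes} J.~Lottes, \emph{Optimal polynomial smoothers for multigrid
V-cycles}, Numer. Linear Algebra Appl., 30 (2023); arXiv:2202.08830.

\bibitem{Lubich} C.~Lubich, \emph{Chebyshev acceleration of Picard--Lindel\"of
iteration}, BIT, 32 (1992), pp.~535--538.

\bibitem{LO} C.~Lubich and A.~Ostermann, \emph{Multi-grid dynamic iteration for
parabolic equations}, BIT, 27 (1987), pp.~216--234.

\bibitem{Nev85} O.~Nevanlinna, \emph{Matrix valued versions of a result of von Neumann
with an application to time discretization}, J. Comput. Appl. Math., 12--13 (1985),
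pp.~475--489.

\bibitem{Nev90} O.~Nevanlinna, \emph{Linear acceleration of Picard--Lindel\"of
iteration}, Numer. Math., 57 (1990), pp.~147--156.

\bibitem{NR} D.~J. Newman and T.~J. Rivlin, \emph{Approximation of monomials by lower
degree polynomials}, Aequationes Math., 14 (1976), pp.~451--455.

\bibitem{SaVi} S.~Sachdeva and N.~K. Vishnoi, \emph{Faster algorithms via
approximation theory}, Found. Trends Theor. Comput. Sci., 9 (2014), pp.~125--210.

\bibitem{SV} E.~B. Saff and R.~S. Varga, \emph{On the zeros and poles of Pad\'e
approximants to $e^z$. II}, in Pad\'e and Rational Approximation: Theory and
Applications, Academic Press, 1977, pp.~195--213.

\bibitem{Szego} G.~Szeg\H{o}, \emph{\"Uber einen Satz von A.~Markoff}, Math. Z., 23
(1925), pp.~45--61.

\bibitem{VV} J.~Van Lent and S.~Vandewalle, \emph{Multigrid methods for implicit
Runge--Kutta and boundary value method discretizations of parabolic PDEs}, SIAM J.
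Sci. Comput., 27 (2005), pp.~67--92.
\end{thebibliography}
\end{document}
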